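# On the Possible Values of the Hannan–Quinn Constant for Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the criterion "empirical entropy plus $(k(g)/2)d(n)$" over a countable family of classification models with boundedly many states and finite VC dimension. The examples are i.i.d., with positive class probabilities that distinguish the true states. To the models having $j$ more states than the true one, we attach a combinatorial rank $\rho_j\in\{-1,0,\dots,j,\infty\}$. First, we show that for $1\le\rho_j<\infty$, searching these models multiplies the worst-case error probability by $(\log n)^{\rho_j}$, up to a power of $d(n)$. The lower bound holds for infinitely many $n$ and penalty differences between $2$ and $(\log n)^2$. Second, we show that their maximal log-likelihood ratio, divided by $\log\log n$, has worst-case upper limit exactly $\rho_j+1$. The worst case over sources is thus an integer or infinite, although a single source can give any value between $1$ and $2$. Finally, we obtain the exact critical constants of $d(n)=\gamma\log\log n$. For two classes, the positive finite thresholds for almost surely rejecting all larger models are precisely the rationals in $(0,2]$ and the numbers $4,3,8/3,5/2,\dots$. The integrality comes from the Marcus–Tardos argument for excluded submatrices.

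Keywords: model selection, error probability, strong consistency, Hannan–Quinn criterion, law of the iterated logarithm, interval minors.

## 1 Introduction

A class $y$ in a finite set $Y$, with $\beta=|Y|\ge2$, is to be predicted from an attribute $x$ in a measurable space $X$. As in Suzuki [15], a *model* is a measurable map $g$ of $X$ onto a finite set $S(g)$ of states. We call the sets $g^{-1}(s)$ its *cells*.

Given examples $z^n=(x_l,y_l)_{l\le n}$ and a set $A\subset X$, let $c_n[A]$ count the $l\le n$ with $x_l\in A$, and let $\hat p_A$ be the empirical law of the corresponding $y_l$. One selects a model in a family $G$ by minimizing

$$L(g,z^n)=H(g,z^n)+\frac{k(g)}2d(n),\tag{1}$$

where

$$H(g,z^n)=-\sum_{A\text{ cell of }g}c_n[A]\sum_y\hat p_A(y)\log\hat p_A(y),\qquad k(g)=(\beta-1)|S(g)|.$$

For finite $G$, Suzuki [15, 16] described the probability of overestimation by a $\chi^2$ tail, and showed that $d(n)=\gamma\log\log n$ is strongly consistent for $\gamma>2$. We ask which numbers can take the place of $2$, and which property of $G$ decides among them. The family may be infinite, as it is once a cutpoint is fitted to the data.

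**Assumption 1** *$G$ is countable, every $g\in G$ has at most $M$ states, and the cells of the models form a class of finite VC dimension.*

We fix a true model $g^*\in G$ and write $m=|S(g^*)|$.

**Assumption 2** *The examples are i.i.d. The law $\mu$ of $x_l$ gives positive probability to each cell of $g^*$, and $P(y|x)=p_{g^*(x)}(y)$. The distributions $p_s$ are strictly positive and pairwise distinct.*

We call such a law a *source*. For $j\ge1$, let $G_j$ be the set of models with $m+j$ states, and put

$$\Delta_n(g)=H(g^*,z^n)-H(g,z^n),\qquad \Lambda_{n,j}=\max\Big\{0,\ \max_{g\in G_j}\Delta_n(g)\Big\}.$$

For $d(n)>0$, some model in $G_j$ beats $g^*$ exactly when $\Lambda_{n,j}$ exceeds $t=j(\beta-1)d(n)/2$.

We define (in Section 2) a rank $\rho_j$ that involves no probability. When $1\le\rho_j<\infty$, we prove upper and lower bounds of the form $(\log n)^{\rho_j}e^{-t}$ on the error probability, which agree up to a power of $t$.

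Our main result (in Section 3) is the almost sure identity

$$\max_{\text{sources}}\ \limsup_{n\to\infty}\frac{\Lambda_{n,j}}{\log\log n}=\rho_j+1.\tag{2}$$

No parametrization or regularity of $G$ is assumed beyond Assumption 1, so there is no evident reason for a finite left side to be an integer. Without the maximum it need not be one (Example 2).

From these results we obtain (in Section 4) the critical values of $\gamma$ for rejecting the larger models almost surely and in probability:

$$\gamma_{\rm s}=\frac2{\beta-1}\max_{j\ge1}\frac{\rho_j+1}{j},\qquad \gamma_{\rm w}=\frac2{\beta-1}\max_{j\ge1}\frac{\max\{\rho_j,0\}}{j}.\tag{3}$$

The rate $\log\log n$ goes back to Hannan and Quinn [10] for autoregression. Van Handel [17] and Gassiat and van Handel [7] extended it to infinite collections of models, with an unspecified sufficient constant. The latter paper also gives an exact variational formula for a fixed source. It implies that the upper limit in Eq. (2) is $1$ for a regular nested pair, whatever the difference in dimension [7, Remark 2.8]. This corresponds to rank $0$. The formula requires the normalized scores to be totally bounded, which fails when refinements of $g^*$ have cells of arbitrarily small positive probability. Such cells are what produce positive rank.

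For one cutpoint on a line, the constants $1$ (in probability) and $2$ (almost surely) go back to Darling and Erdős [4] and Csáki [3]. This corresponds to rank $1$. Alexander [2] and Giné and Koltchinskii [8] bounded normalized empirical processes on VC classes through a capacity function that depends on the distribution. These works do not determine the worst-case constant of a general family.

Our definition of rank is modeled on the eluder and star-eluder sequences of Hanneke and Xu [11], who classified the orders of learning rates. The use of stars in Lemmas 1 and 3 adapts ideas of Hanneke and Yang [12]. The counting in Lemma 2 is the argument of Marcus and Tardos [14], in the multidimensional form of Klazar and Marcus [13] and the language of interval minors of Fox [6]. What we add is the link between the two subjects: too many combinations of cell sizes under one source force a full grid, and a full grid yields another source that attains the next integer.

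We do not treat dependent attributes or unboundedly many states.

## 2 The Error Probabilities

In this section and the next, $j$ is fixed and we write $\Lambda_n,\rho$ for $\Lambda_{n,j},\rho_j$. The letters $C,c$ denote positive constants that may depend on $G$ and the source.

A *piece* of $g$ is the intersection of a cell of $g$ with a cell of $g^*$. Localizing a notion used in [15], we say that $g$ is *unseparated on* $B\subset X$ if $g(x)=g(x')$ implies $g^*(x)=g^*(x')$ for all $x,x'\in B$.

A *test sequence* is a sequence $\xi_1,\xi_2,\dots$ in $X$ whose first $m$ terms lie in different cells of $g^*$. An index $i$ is *new* for $g$ if $g(\xi_i)\ne g(\xi_l)$ for all $l<i$.

**Definition 1** Consider a test sequence.

1. An *$(r,K)$-grid* consists of $K$-element sets of indices $m<I_1<\dots<I_r$, called rows, with the following property. For each $(i_1,\dots,i_r)\in I_1\times\dots\times I_r$, some $g\in G_j$ is unseparated on $\{\xi_l:l\le\max I_r\}$ and has all of $i_1,\dots,i_r$ new. For $r=0$, we require only that some $g\in G_j$ be unseparated on $\{\xi_1,\dots,\xi_m\}$.
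2. A *$K$-star* consists of an integer $N$ and $K$ indices in $(m,N]$ with the following property. For each of these indices $i$, some $g\in G_j$ is unseparated on $\{\xi_l:l\le N,\ l\ne i\}$, and its piece containing $\xi_i$ misses that set.

The *rank* $\rho$ is $\infty$ if some test sequence has $K$-stars for all $K$. Otherwise, it is the largest $r$ such that some test sequence has $(r,K)$-grids for all $K$, or $-1$ if there is no such $r$.

In a grid, the indices $1,\dots,m$ are also new. Hence a finite rank is at most $j$. For finite $G$, the rank is $-1$ or $0$.

**Example 1** Let $0\le r\le j$, $X=\{1,\dots,j\}\times\{1,2,\dots\}$ and $g^*(s,x)=s$. Let $G$ consist of $g^*$ and the models

$$g_u(s,x)=(s,\mathbf 1[x>u_s]),$$

where $u_1,\dots,u_r$ are arbitrary positive integers and $u_s=1$ for $s>r$. Then $\rho=r$.

Indeed, only an extreme point of a stratum can be alone in its piece, so stars have size at most $2j$. To obtain $(r,K)$-grids, start with $(1,1),\dots,(j,1)$. Then, for $K=1,2,\dots$, list $K$ points from each of the first $r$ strata in turn, with $x$ increasing throughout. Conversely, the models have at most $(r'K+1)^r$ restrictions to the points of an $(r',K)$-grid, and each restriction serves at most $(2j)^{r'}$ of the $K^{r'}$ tuples. For large $K$ this forces $r'\le r$.

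**Theorem 1** *Fix a source. If $0\le\rho<\infty$, then for all $N\ge2$ and $t\ge2$,*

$$P\Big\{\max_{N\le n\le2N}\Lambda_n>t\Big\}\le C\,t^C(\log N)^\rho e^{-t}.\tag{4}$$

*If $\rho=-1$, then a.s. $\Lambda_n=0$ for all large $n$.*

Proof of Theorem 1: We may assume $G_j\ne\emptyset$. We sort the models by the sizes of their pieces, count the resulting types, and bound the error for each type.

Step 1. We pass from cells to pieces. For a piece $A$ of $g$, let $p_A$ be the true law of $y$ on $A$, and let $\bar A$ be the cell of $g$ containing $A$. With $D$ the Kullback–Leibler divergence, put

$$T_n(g)=\sum_Ac_n[A]D(\hat p_A\|p_A),\qquad R_n(g)=\sum_Ac_n[A]D(\hat p_A\|\hat p_{\bar A}).$$

Comparing both $g$ and $g^*$ with the partition into pieces gives

$$\Delta_n(g)=T_n(g)-T_n(g^*)-R_n(g)\le T_n(g).\tag{5}$$

Suppose that two pieces $A,A'$ lie in one cell of $g$ and both contain examples. In the chain $p_A,\hat p_A,\hat p_{\bar A},\hat p_{A'},p_{A'}$, two neighbors are at distance at least $\|p_A-p_{A'}\|_1/4$. Pinsker's inequality gives $T_n(g)+R_n(g)\ge c\min\{c_n[A],c_n[A']\}$. Therefore

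$$\Delta_n(g)\le2T_n(g)-c\min\{c_n[A],c_n[A']\}.\tag{6}$$

Number the pieces as $A_1(g),\dots,A_\nu(g)$, where $\nu=Mm$. We allow empty pieces, and arrange that the cell of $g^*$ containing $A_i(g)$ depends only on $i$.

Given the attributes, the terms of $T_n(g)$ are independent. By Agrawal [1, Theorem I.3], each has moment generating function at most $(1-u)^{-(\beta-1)}$ for $0\le u<1$. Taking $u=1-1/\tau$ yields

$$P\{T_n(g)>\tau-1\mid x_1,x_2,\dots\}\le e^2\tau^{\nu\beta}e^{-\tau}\qquad(\tau\ge2).\tag{7}$$

Step 2. We locate the small pieces. For $\ell\ge0$, call a piece *$\ell$-small* if its probability is at most $2^{-\ell}$. Let $E_\ell(g)$ be the union of the $\ell$-small pieces of $g$. Let $F_\ell$ be the set of $g\in G_j$ in which each cell contains at most one piece that is not $\ell$-small. Put

$$U_\ell=\bigcup_{g\in F_\ell}E_\ell(g).$$

Both $F_\ell$ and $U_\ell$ decrease with $\ell$, starting from $F_0=G_j$ and $U_0=X$. Every $g\in F_\ell$ is unseparated on $X\setminus E_\ell(g)$, and hence on $X\setminus U_\ell$.

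**Lemma 1** *If $\rho<\infty$, there is $\sigma\ge1$ such that $\mu(U_\ell)\le\sigma2^{-\ell}$ for all $\ell$.*

Proof of Lemma 1: Suppose not. For each $K$, choose $\ell$ with $\mu(U_\ell)>2^KK\nu2^{-\ell}$. Since $G$ is countable, there is an inclusion-minimal finite collection of sets $E_\ell(g)$, $g\in F_\ell$, whose union has probability greater than $K\nu2^{-\ell}$.

Each set has probability at most $\nu2^{-\ell}$, so the collection has more than $K$ members. By minimality, each member has a part of positive probability outside the others. Keep $K$ members and call their union $W_K$. Then $\mu(W_K)<2^{-K}$, so $W=\limsup_K W_K$ is null.

Start a test sequence with $m$ points outside $W$. Any finite sequence outside $W$ misses $W_K$ for all large $K$. For such a $K$, append one point from each of the $K$ members, chosen outside $W$ and outside the other members. These points form a $K$-star. Repeating with $K\to\infty$ gives $\rho=\infty$, a contradiction. Q.E.D.

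Step 3. We count the combinations of sizes. Fix $h\ge0$ and $g\in F_h$. The *level* of a piece $A$ of $g$ is the largest $\ell\le h$ with $A\subset U_\ell$. If this level is less than $h$, then $g\in F_{\ell+1}$ and $A\not\subset U_{\ell+1}$. Hence

$$2^{-\ell-1}<\mu(A)\le\sigma2^{-\ell}.\tag{8}$$

The *profile* of $g$ is the vector of levels of $A_1(g),\dots,A_\nu(g)$. Let $V_h\subset\{0,\dots,h\}^\nu$ be the set of profiles of the models in $F_h$.

A set $V\subset\mathbb Z^\nu$ has an *$(r,K)$-minor* if one can choose $r$ coordinates, and $K$ disjoint intervals in each, so that all $K^r$ resulting boxes meet the projection of $V$ to those coordinates.

**Lemma 2** *Let $r\ge0$. If $V\subset\{0,\dots,h-1\}^\nu$ has no $(r+1,K)$-minor, then $|V|\le C(\nu,r,K)\,h^r$.*

(The proof is in Appendix A.)

**Lemma 3** *If $0\le\rho<\infty$, then $|V_h|\le C(h+1)^\rho$. If $\rho=-1$, then $F_h$ is empty for some $h$.*

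Proof of Lemma 3: Call a finite sequence *good* if its first $m$ terms lie in different cells of $g^*$ and it misses some $U_\ell$. Good sequences exist by Lemma 1. If one misses $U_h$, then every model in $F_h$ is unseparated on it. This proves the second assertion.

We next claim that there are $h_0$ and $q$ with the following property.

(P) Whenever $h_0\le a\le b<h$, every finite family of pieces of models in $F_h$ with levels in $[a,b]$ can be pierced by at most $q$ points of $U_a\setminus U_{b+1}$.

Each such piece lies in $U_a$ and meets $U_a\setminus U_{b+1}$. So there is an inclusion-minimal piercing set $Q\subset U_a\setminus U_{b+1}$. Each point of $Q$ is the only point of $Q$ in some piece of the family.

If (P) fails, we can take $a$ and $|Q|$ arbitrarily large. Append $Q$ to a good sequence that misses $U_a$. The result misses $U_h$, so it is good and the models in $F_h$ are unseparated on it. The appended points form a $|Q|$-star. Repeating gives $\rho=\infty$. This proves (P).

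Now suppose that $|V_h|/(h+1)^\rho$ is unbounded, and put $r=\rho+1$. We show that every good sequence extends, for every $K$, to a good sequence with an $(r,K)$-grid. Iterating this contradicts the definition of $\rho$.

Let the given sequence miss $U_{h_1}$, where $h_1\ge h_0$. By the product Ramsey theorem [9], there is $K'$ such that every coloring of $\{1,\dots,K'\}^r$ with $q^r$ colors is constant on a product of $K$-element sets. By Lemma 2, some $V_h$ has an $(r,rK'+h_1+1)$-minor.

In each of its coordinates, discard the first $h_1$ intervals and the last one. The remaining intervals lie in $[h_1,h-1]$. Choose the coordinate whose $K'$-th interval ends first, and keep its first $K'$ intervals. Delete the first $K'$ intervals of the other coordinates, and repeat with those coordinates. We obtain $K'$ intervals per coordinate, with all intervals of the first chosen coordinate preceding all those of the second, and so on.

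For each of the $(K')^r$ boxes, choose a model in $F_h$ whose profile projects into it. For each interval $[a,b]$ of a coordinate $i$, apply (P) to the pieces $A_i(g)$ of the models chosen for boxes with that side. Number the piercing points from $1$ to at most $q$. Color each box by the numbers of $r$ points that pierce its $r$ pieces.

On a monochromatic product of $K$-element sets, we now have one point per interval, and this point works for every box of the product having that side. Append these $rK$ points in the order of their intervals.

The extended sequence misses $U_h$, so all the chosen models are unseparated on it. The point attached to an interval $[a,b]$ lies in $A_i(g)\subset U_a$ for each relevant $g$, whereas all earlier terms lie outside $U_a$. No earlier term is therefore in its piece. Since $g$ is unseparated on the sequence, no earlier term is in its cell either. Thus its index is new for $g$, and we have an $(r,K)$-grid. Q.E.D.

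Step 4. We sum over the profiles. The next lemma says that a whole profile costs little more than a single model.

**Lemma 4** *Let $\rho<\infty$, $\tau\ge2$, $\tau^2\le N2^{-h}\le2\tau^2$ and $v\in V_h$. Outside an event of probability at most $C\tau^Ce^{-\tau}$, every $g\in F_h$ with profile $v$ satisfies:*

1. *$T_n(g)\le\tau$ for all $N\le n\le2N$;*
2. *$c_N[A]\ge\tau^2/8$ for each piece $A$ of $g$ with $\mu(A)>2^{-h-1}$.*

*The constant $C$ does not depend on $N,h,v,\tau$.*

(The proof is in Appendix B.)

It suffices to prove Eq. (4) for large $t$. If $t^2>N$, Sauer's lemma shows that the pairs $(g,n)$ with $n\le2N$ divide the examples into pieces in at most $CN^C\le Ct^{2C}$ ways. Eq. (4) then follows from Eqs. (5) and (7).

Otherwise, let $h^*$ be the largest integer with $N2^{-h^*}\ge t^2$. Put $\tau_{h^*}=t$, and $\tau_h=(N2^{-h})^{1/2}$ for $h<h^*$. Apply Lemma 4 with $\tau=\tau_h$ to all $h\le h^*$ and $v\in V_h$. Since $\tau_h\ge2^{(h^*-h)/2}t$, Lemma 3 bounds the total exceptional probability by

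$$\sum_{h\le h^*}C|V_h|\tau_h^Ce^{-\tau_h}\le C(\log N)^\rho t^Ce^{-t}.$$

Outside the exceptional events, each $g\in F_{h^*}$ has $\Delta_n(g)\le t$ by Eq. (5). Any other $g\in G_j$ lies in $F_h\setminus F_{h+1}$ for some $h<h^*$. One of its cells then contains two pieces of probability greater than $2^{-h-1}$. Eq. (6) gives $\Delta_n(g)\le2\tau_h-c\tau_h^2\le0$. This proves Eq. (4).

If $\rho=-1$, fix $h$ with $F_h=\emptyset$ and take $t=(N2^{-h})^{1/2}$, so that $h^*=h$. The same argument gives $P\{\Lambda_N>0\}\le CN^Ce^{-c\sqrt N}$, which is summable. Q.E.D.

The exponent in Eq. (4) cannot be lowered for any family of positive rank.

**Theorem 2** *Fix any distributions $p_s$ as in Assumption 2.*

1. *If $1\le\rho<\infty$, there are $\mu$ and $c>0$ such that, for infinitely many $n$ and all $2\le t\le(\log n)^2$,*
$$P\{\Lambda_n>t\}\ge c\min\{1,\ t^{-3\rho/2}(\log n)^\rho e^{-t}\}.\tag{9}$$
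2. *If $\rho=\infty$, there is $\mu$ such that $\Lambda_n/\log\log n\to\infty$ in probability along a subsequence.*

Proof of Theorem 2: Steps 1–3 prove the first assertion, and Step 4 the second.

Step 1. We construct $\mu$. Take a test sequence with $(\rho,K)$-grids for all $K$, and let $B_0=\{\xi_1,\dots,\xi_m\}$. For $k\ge1$, let the block $B_k$ consist of the points of a $(\rho,K_k)$-grid whose indices exceed those of all earlier blocks. Such a grid is obtained by deleting initial indices from the rows of a larger one. All these points are distinct, because each is new for some model.

Within block $k$, write $K=K_k$ and $\theta=K^{-10}$, and list the points in order as $b_1,\dots,b_{\rho K}$. Define weights and times by

$$\mu(b_i)=\theta^i,\qquad n_0=0,\qquad n_a=\theta^{-(\rho K+a+1)}\quad(1\le a\le K).\tag{10}$$

Choose $K_1\ge2$, and choose $K_{k+1}$ larger than the last time $n_K$ of block $k$. Spread the remaining mass, which exceeds $1/2$, equally over $B_0$.

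Let *group* $(a,i)$ be the set of $l\in(n_{a-1},n_a]$ with $x_l=b_i$. Note that $n_a\theta^i\ge K^{20}$. By the union and Chernoff bounds, the following hold with probability tending to $1$ as $k\to\infty$:

- no point of a later block occurs up to time $n_K$;
- each group $(a,i)$ has size between $n_a\theta^i/2$ and $2n_a\theta^i$;
- for each $a\ge1$, each cell of $g^*$ contains at least $n_a/(4m)$ of the first $n_a$ attributes.

We condition on attributes with these properties, and take $k$ large.

Step 2. We bound $\Lambda_{n_a}$ below by a sum of independent maxima. Fix $y_0\in Y$ and put

$$\zeta_l=\frac{\mathbf 1[y_l=y_0]-P(y_0|x_l)}{\sqrt{P(y_0|x_l)(1-P(y_0|x_l))}},\qquad Z(J)=|J|^{-1/2}\sum_{l\in J}\zeta_l.$$

Let $Z_{a,i}$ be the value of $Z$ on group $(a,i)$. These are independent standardized binomial variables. By Hoeffding's inequality, outside an event of probability $Ce^{-cK^4}$, we have $|Z|\le K^2$ on every group, and on the examples in each cell of $g^*$ up to each time $n_a$. Assume these bounds.

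Select one point from each row, and let $g$ be the model supplied by the grid. It is unseparated on the sample. Writing $A^*$ for the cell of $g^*$ that contains the examples in $A$, we therefore have, at $n=n_a$,

$$\Delta_n(g)=\sum_{A\text{ cell of }g}c_n[A]D(\hat p_A\|\hat p_{A^*}).\tag{11}$$

The selected points lie in different cells. Let $A$ be the cell of a selected point $b_i$. Since $b_i$ is new, the examples in $A$ consist of group $(a,i)$ and some other groups $(a',i')$ with $a'\le a$ and $i'\ge i$. The size of such a group is at most $4\theta^{a-a'+i'-i}$ times that of group $(a,i)$. Also $c_n[A]/c_n[A^*]=O(\theta)$. With $p=P(y_0|b_i)$, it follows that

$$\sqrt{\frac{c_n[A]}{p(1-p)}}\,\big(\hat p_A(y_0)-\hat p_{A^*}(y_0)\big)=Z_{a,i}+O(K^2\sqrt\theta)=Z_{a,i}+O(K^{-3}).$$

Both empirical probabilities are $p+O(K^{-8})$. Merging the classes other than $y_0$ can only decrease a divergence. By Taylor's formula, the term of $A$ in Eq. (11) is thus at least $Z_{a,i}^2/2-O(1/K)$. This holds for every selection, so

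$$\Lambda_{n_a}\ge\sum_{\text{rows}}\ \max_{b_i\text{ in the row}}\frac{Z_{a,i}^2}2-1.\tag{12}$$

Step 3. We estimate the right side. The tail at $x$ of a standardized binomial variable with $N$ trials is asymptotic to the normal tail as long as $x^3/\sqrt N\to0$ [5, Section VII.6]. Hence

$$P\{Z_{a,i}^2/2>u\}\ge cu^{-1/2}e^{-u}\qquad(1\le u\le K^4).$$

For $2\le t\le K^3$, let $\Omega_a$ be the event that every row maximum in Eq. (12) exceeds $1+t/\rho$. The events $\Omega_1,\dots,\Omega_K$ are conditionally independent, and

$$P(\Omega_a)\ge c\min\{1,K^\rho t^{-\rho/2}e^{-t}\}.\tag{13}$$

Outside the exceptional event of Step 2, $\Omega_a$ implies $\Lambda_{n_a}>t$. The probability of that exceptional event is negligible compared with Eq. (13).

Take $n=n_1$. Then $K\ge c\log n/\log\log n$ and $(\log n)^2\le K^3$. If $t\ge\frac12\log\log n$, then $K\ge c(\log n)/t$, which gives Eq. (9). For smaller $t$, the minimum in Eq. (13) equals $1$, and Eq. (9) holds again.

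Step 4. Let $\rho=\infty$. We now take $B_k$ to consist of $K=K_k$ points of a star, with indices beyond the earlier blocks. Choose $K_1\ge4$ and $K_{k+1}\ge K_k^4$. Give each point of $B_k$ weight $K^{-2}$, and spread the remaining mass equally over $B_0$.

Put $u=\sqrt{\log K}$ and $n=\lceil K^2u\rceil$. With probability tending to $1$, the sample lies in $B=B_0\cup\dots\cup B_k$, and at least $K/2$ points of $B_k$ occur between $u/2$ and $2u$ times.

For $b\in B_k$, let $g_b$ be the model supplied by the star. To each of its cells meeting $B\setminus\{b\}$, assign the true law of those points. If the cell of $b$ is one of these, it receives $p_s$ for some $s\ne g^*(b)$. Otherwise, assign it a point mass. In both cases, some class $y_b$ receives at $b$ a probability at least $e^cP(y_b|b)$. If all examples at $b$ have class $y_b$, these parameters show that

$$\Delta_n(g_b)\ge c\cdot c_n[\{b\}]-T_n(g^*).$$

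Given the attributes, the events that all examples at $b$ have class $y_b$ are independent. At least $K/2$ of them have probability at least $e^{-Cu}=K^{-o(1)}$ and have $c_n[\{b\}]\ge u/2$. So one of these occurs with probability tending to $1$. Finally, $T_n(g^*)$ is bounded in probability by Eq. (7), and $u/\log\log n\to\infty$. Q.E.D.

**Corollary 1** *If $\rho\le0$, every $d(n)\to\infty$ makes the probability that a model in $G_j$ beats $g^*$ tend to zero for all sources. If $\rho\ge1$, no $d(n)=o(\log\log n)$ does so.*

Proof of Corollary 1: Apply Theorem 1 for the first assertion, and Theorem 2 with $t=\frac12\log\log n$ for the second. Q.E.D.

## 3 Strong Consistency

Passing from convergence in probability to almost sure convergence adds exactly one to the exponent.

**Theorem 3** *For every source,*

$$\limsup_{n\to\infty}\frac{\Lambda_n}{\log\log n}\le\rho+1\quad a.s.$$

*For every choice of the $p_s$ in Assumption 2, some $\mu$ gives equality a.s.*

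Proof of Theorem 3: The case $\rho=-1$ follows from Theorem 1, and the case $\rho=\infty$ from Theorem 2. In the other cases, apply Eq. (4) with $N=2^k$ and $t=(\rho+1+\varepsilon)\log k$. The bounds are summable in $k$, so the Borel–Cantelli lemma gives the inequality.

For equality when $1\le\rho<\infty$, use the source of Eq. (10), and put

$$t=(\rho+1)(\log K-\log\log K).$$

The right side of Eq. (13), multiplied by $K$, tends to infinity. By conditional independence, the probability that $\Lambda_{n_a}>t$ for some $a\le K$ tends to $1$. Hence this happens a.s. for infinitely many blocks. Since $\log\log n_a\sim\log K$ uniformly in $a$, the upper limit is at least $\rho+1$.

For $\rho=0$, take $g\in G_j$ unseparated on $\xi_1,\dots,\xi_m$. Choose $x'$ in a cell of $g$ that contains none of these points, and let $\xi_s$ be the one with the same true state as $x'$. Let $\mu$ be uniform on the $m+1$ points. The sum

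$$\Sigma_n=\sqrt{(m+1)/2}\,\sum_{l\le n}\zeta_l\big(\mathbf 1[x_l=\xi_s]-\mathbf 1[x_l=x']\big)$$

has bounded i.i.d. terms of mean $0$ and variance $1$. Eq. (11), Taylor's formula and the law of the iterated logarithm for the finitely many counts give

$$\Delta_n(g)\ge\Sigma_n^2/(2n)-o(\log\log n)\quad a.s.$$

The law of the iterated logarithm for $\Sigma_n$ completes the proof. Q.E.D.

The integrality is a property of the worst case only.

**Example 2** Take $j=r=1$ in Example 1. For each $0<\alpha<1$, there is a source with

$$\limsup_n\Lambda_n/\log\log n=1+\alpha\quad a.s.$$

To see this, use the increasing test sequence of Example 1, and put $\kappa=\lceil K^{1/\alpha-1}\rceil$. Replace Eq. (10) by

$$\mu(b_i)=\theta^{\kappa i},\qquad n_a=\theta^{-(\kappa K+a+1)}\quad(1\le a\le\kappa K),$$

with $K_{k+1}$ again beyond the last time of block $k$. The bounds on the group sizes and their ratios still hold, and the number of groups is still polynomial in $K$. Hence Eqs. (12) and (13) remain valid. There are now at least $K^{1/\alpha}$ independent trials, and $\log\log n_a\sim\alpha^{-1}\log K$. Taking $t=(1+1/\alpha-\varepsilon)\log K$ gives the lower bound.

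For the upper bound we count profiles. A lower piece $\{x\le u\}$ has probability at least $1/2$, so its level is bounded. An upper piece has probability at most twice the weight of its first atom. By Eq. (8), $|V_h|$ is therefore at most a constant times the number of atoms of weight greater than $2^{-h-1}$. Each block has at most $\min\{K,(h+1)/\kappa\}\le(h+1)^\alpha$ such atoms, and only $O(\log h)$ blocks have any. Step 4 of the proof of Theorem 1 then gives Eq. (4) with any exponent greater than $\alpha$. The Borel–Cantelli lemma gives the upper bound.

## 4 The Critical Constants

Let $d(n)=\gamma\log\log n$ with $\gamma>0$, and define $\gamma_{\rm s},\gamma_{\rm w}$ by Eq. (3). Let $\mathcal E_n$ be the event that $L(g^*,z^n)<L(g,z^n)$ for all $g\in G$ with $|S(g)|\ne m$.

Call a model *correct* if it has $m$ states and its cells agree with those of $g^*$ up to $\mu$-null sets. The criterion is *strongly consistent at $g^*$* if, for every source, a.s. all minimizers of Eq. (1) are correct for all large $n$. It is *weakly consistent at $g^*$* if, for every source, they are all correct with probability tending to $1$.

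**Theorem 4** *Under Assumptions 1 and 2, the following hold.*

1. *If $\gamma>\gamma_{\rm s}$, then for every source, a.s. $\mathcal E_n$ holds for all large $n$. If $\gamma<\gamma_{\rm s}$, then for some source, a.s. a larger model beats $g^*$ infinitely often.*
2. *If $\gamma>\gamma_{\rm w}$, then $P(\mathcal E_n)\to1$ for every source. If $\gamma<\gamma_{\rm w}$, this fails for some source.*
3. *If at least one $\gamma$ is strongly (weakly) consistent at $g^*$, then the infimum of such $\gamma$ is $\gamma_{\rm s}$ (respectively $\gamma_{\rm w}$).*
4. *As $X$, $G$ and $g^*$ vary, the positive finite values of $(\beta-1)\gamma_{\rm s}/2$ are exactly the rationals in $(0,1]$ and the numbers $1+1/j$, $j\ge1$. Those of $(\beta-1)\gamma_{\rm w}/2$ are exactly the rationals in $(0,1]$.*

Proof of Theorem 4: Only finitely many $G_j$ are nonempty. For models with more than $m$ states, assertion 1 therefore follows from Theorem 3, and assertion 2 from Theorems 1 and 2.

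Let $g$ have fewer than $m$ states. In each cell of $g^*$, take the piece of $g$ with the most examples. Two of these pieces share a cell of $g$. Almost surely, for all large $n$ and all such $g$, both contain at least $cn$ examples. By Sauer's lemma, Eq. (7) and the Borel–Cantelli lemma, also $\max_gT_n(g)\le\sqrt n$ for all large $n$. Eq. (6) then gives $\Delta_n(g)\le2\sqrt n-cn$. So all smaller models are eventually rejected, which completes assertions 1 and 2.

For assertion 3, let $\gamma_0$ be consistent. By assertions 1 and 2, no value below the critical one is consistent. Lowering $\gamma$ from $\gamma_0$ does not affect the comparisons with $m$-state models, and $\mathcal E_n$ takes care of all the others. Hence every $\gamma\le\gamma_0$ above the critical value is consistent.

Assertion 4 follows from Eq. (3), since a finite $\rho_j$ is an integer at most $j$, and Example 1 realizes every pair $0\le\rho_j\le j$. Q.E.D.

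Theorem 4 shows how far the rule $\gamma>2$ of [15] can be improved or extended. For finite $G$, the constant $2$ can be lowered to $2/(j(\beta-1))$ and no further, where $j$ is the least index with $\rho_j=0$, if there is one. For infinite $G$ with finite ranks, the rule always finds the number of states with probability tending to $1$. It also rejects all larger models almost surely, except when $\beta=2$ and $\rho_j=j$ for some $j$. In that case $2$ must be raised to $2+2/j$, for the least such $j$.

## Appendix A: Proof of Lemma 2

We use induction on $r$, for all $\nu$ at once. The case $\nu=0$ is trivial. If $r=0$, each coordinate takes fewer than $K$ values, so $|V|\le K^\nu$.

Let $r\ge1$, and let $f(h)$ be the largest possible $|V|$. Put $w=2K^\nu$. Since $f$ is nondecreasing, we may assume that $h$ is a power of $w$. Cut $\{0,\dots,h-1\}^\nu$ into cubes of side $w$. The positions of the cubes that meet $V$ form a set with no $(r+1,K)$-minor. Hence there are at most $f(h/w)$ such cubes.

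Call a cube *wide* if its points of $V$ take at least $K$ values in some coordinate. A cube that is not wide contains at most $K^\nu$ points of $V$. To each wide cube, attach such a coordinate $i$ and a set $Q$ of $K$ values taken there. There are at most $\nu(h/w)\binom wK$ possible pairs $(i,Q)$.

The cubes with a given pair have the same position in coordinate $i$. Their positions in the other coordinates form a set with no $(r,K)$-minor. Otherwise, adding coordinate $i$, with the singletons of $Q$ as intervals, would give an $(r+1,K)$-minor of $V$. By induction, each pair is attached to at most $Ch^{r-1}$ cubes.

Each cube contains at most $w^\nu$ points, so

$$f(h)\le K^\nu f(h/w)+Ch^r.$$

Since $K^\nu/w^r\le1/2$, the ratio $f(h)/h^r$ is bounded. Q.E.D.

## Appendix B: Proof of Lemma 4

We may assume that $\tau$ is large. The pieces form a VC class, and we use three standard facts.

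- For a countable VC class and fixed $\varepsilon>0$, the frequencies in $u$ i.i.d. draws are uniformly within $\varepsilon$ of the probabilities, except with probability $Ce^{-cu}$. The constants do not depend on the distribution [18].
- A family of subsets of a $u$-element set with bounded VC dimension has at most $(u+1)^C$ members. It is covered by $C\varepsilon^{-C}$ Hamming balls of radius $\varepsilon u$ [19, Section 8.3].
- A process with sub-Gaussian increments, on a space of diameter at most $\delta$ with covering numbers $\mathcal N(\eta)$, has oscillation at most $C\int_0^\delta\sqrt{\log\mathcal N(\eta)}\,d\eta+C\delta\sqrt\tau$, except with probability $2e^{-\tau}$ [19, Theorem 8.1.6].

Step 1. We control the attributes. Put $\lambda_i=N2^{-v_i}\ge\tau^2$. Except with probability $Ce^{-c\tau^2}$, the following hold for every $i$:

(a) $c_{2N}[U_{v_i}]\le4\sigma\lambda_i$;

(b) every piece $A\subset U_{v_i}$ with $\mu(A)>2^{-v_i-1}$ has $c_N[A]\ge\lambda_i/8$.

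Statement (a) follows from Lemma 1 and the Chernoff bound. For (b), suppose that such a piece exists. The Chernoff bound gives $c_N[U_{v_i}]\ge N\mu(U_{v_i})/2\ge\lambda_i/4$. Every such piece has conditional probability at least $1/(2\sigma)$ given $U_{v_i}$. The first fact, applied to this conditional law with $\varepsilon=1/(4\sigma)$, gives $c_N[A]\ge N\mu(A)/4\ge\lambda_i/8$.

Together with Eq. (8), statement (b) proves the second assertion of the lemma. We now fix attributes satisfying (a) and (b).

Step 2. We choose representatives. For $g\in F_h$ with profile $v$ and $N\le n\le2N$, let

$$J_i(g,n)=\{l\le n:x_l\in A_i(g)\}.$$

For each $i$, these sets form a family of bounded VC dimension on at most $4\sigma\lambda_i$ indices. Call $i$ *heavy* if $\lambda_i>\tau^8$. Since $N2^{-h}\le2\tau^2$, a heavy $i$ has $v_i<h$. By Eq. (8), (a) and (b),

$$\lambda_i/8\le|J_i(g,n)|\le4\sigma\lambda_i\qquad(i\text{ heavy}).$$

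By the second fact, the pairs $(g,n)$ can be divided into at most $C\tau^C$ clusters with the following properties. Within a cluster, $J_i$ is constant if $i$ is not heavy. If $i$ is heavy, any two values of $J_i$ differ in at most $\tau^{-8}\lambda_i$ indices.

Choose one representative from each cluster. By Eq. (7), all representatives satisfy $T_n(g)\le\tau-1$, except with probability $C\tau^Ce^{-\tau}$.

Step 3. We compare each pair with its representative. For $y\in Y$, put

$$\Phi_y(J)=\sum_{l\in J}\big(\mathbf 1[y_l=y]-P(y|x_l)\big).$$

This process has sub-Gaussian increments for the metric $|J\triangle J'|^{1/2}$. For heavy $i$, the sets $J_i$ of one cluster have diameter at most $\tau^{-4}\sqrt{\lambda_i}$, and covering numbers at most $(C\lambda_i/\eta^2)^C$. Apply the third fact to all clusters, all heavy $i$ and all $y$. Except with probability $C\tau^Ce^{-\tau}$,

$$|\Phi_y(J)-\Phi_y(J')|\le C\tau^{-7/2}\sqrt{\lambda_i}\tag{14}$$

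whenever $J=J_i(g,n)$ and $J'$ is the corresponding set of the representative.

By Pinsker's inequality and Step 2, $|\Phi_y(J')|\le C\sqrt{\tau\lambda_i}$. By Eq. (14), the same bound holds for $J$. Let $p$ be the true law on the $i$-th piece. Taylor's formula shows that the $i$-th term of $T_n(g)$ equals

$$\sum_y\frac{\Phi_y(J)^2}{2|J|p(y)}+O(\tau^{3/2}\lambda_i^{-1/2}),$$

and likewise for $J'$. We have $\lambda_i>\tau^8$ and $|J|/|J'|=1+O(\tau^{-8})$. With Eq. (14), this shows that the two terms differ by $O(\tau^{-5/2})$.

The terms that are not heavy coincide. For large $\tau$, the value $T_n(g)$ therefore exceeds that of its representative by at most $1$, so $T_n(g)\le\tau$. Q.E.D.
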